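# Shuffling Wears Off: The Noise Floor of Approximate Gradient Coding over $T$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

ErasureHead trains a model on $k$ workers without waiting for stragglers. If each worker holds $c$ of the $n$ functions, it converges linearly down to a noise floor proportional to $c/n$. The factor $c$ arises because gradients are erased in blocks, so shuffling the data once before training would seem to remove it. We show that how much of it can be removed depends on the number of iterations $T$.

For ErasureHead itself, the worst-case benefit of shuffling is gone by the second iteration. Yet if the workers skip most of their gradients, the factor $c$ drops to $\sqrt c+T/\log k$, provided $c\le k^{2-\varepsilon}$. If the master also announces who finished, it drops to $1+T/\log k$. We prove that this is optimal for ErasureHead's worker groups until it reaches $c$, and we find the optimal order over all placements with the same replication. Without the announcement, no gradient code beats $\min\{c,T\}/n$ by more than logarithmic factors, however it is randomized. The lower bounds use one fixed objective that learns the placement from the iterates.

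## 1 Introduction

A synchronous gradient step is only as fast as the slowest worker. Gradient coding [21] stores each function on several workers so that the master can proceed without the slow ones. Approximate gradient codes [4, 18] use less redundancy and accept that some gradients will be missing.

Wang, Charles and Papailiopoulos [22] analyzed the effect of these erasures on training. Their method, ErasureHead, splits $k$ workers into groups of $\ell$ and gives each group $c=\ell n/k$ functions. Suppose that the average $f$ of the functions is $\beta$-smooth and satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu$. If the individual gradients are bounded by $\sigma$ and a $\delta$ fraction of the workers respond, they prove linear convergence down to an error of order
$$\frac{c\,e^{-\ell\delta}}{n}\cdot\frac{\sigma^2}{\mu}.$$
Since $c/n=\ell/k$, this floor does not decrease with the amount of data. The factor $c$ can be large: the experiments in [22] use 30 workers and up to 495,141 data points.

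The obvious remedy is to assign the data at random. At any fixed point, the erased gradients are then a random sample, and they cause noise of variance $O(\sigma^2/n)$. However, the data is placed only once. Each step depends on which gradients were erased together, so later gradients are not independent of the placement. An analysis of a single iteration cannot detect this effect. We ask what floor can be guaranteed for a whole run, when the objective is fixed *before* the placement is drawn.

### 1.1 Our Contributions

We hold $\ell$ and $\delta$ fixed, take $n$ polynomial in $k$, and study methods that apply a constant-step update to a weighted sum of the surviving gradients. The table shows what replaces the factor $c$ in a run of $T$ iterations. A *roll call* is a $k$-bit broadcast that tells the workers who finished before they send their one vector.

| Method | $n\times$ noise floor | Reference |
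|---|---|---|
| ErasureHead with shuffling, $T\ge2$ | $\Theta(c)$ | Proposition 1 |
| Mini-batch ErasureHead, $c\le k^{2-\varepsilon}$, $T\le c\ln k$ | $O(\sqrt c+T/\log k)$ | Theorem 1 |
| Any gradient code | $\Omega(\min\{c,T\}/\log^{\ell+3}k)$ | Theorem 4 |
| Best method on ErasureHead's groups, with roll call | $\Theta(\min\{c,\,1+T/\log k\})$ | Theorem 5 |
| Best method on any placement, with roll call | $\Theta(1+\min\{T/\log k,\,n/k^\ell\})$ | Theorem 5 |

**Upper bounds.** Using fewer gradients can lower the floor by a polynomial factor, because each step then reveals less about the placement. This needs no change to the communication protocol. With a roll call, we can hide the stragglers altogether. For a number of epochs proportional to $\log k$, the whole run is within total variation distance $1/n$ of mini-batch SGD on a cluster with no stragglers.

**Lower bounds.** We construct infinitely differentiable functions whose average is $\frac\mu2\|x\|^2$. The iterate stores the weights used so far, and the gradients at that iterate run an online learning algorithm on this record. The learner finds sets of functions whose errors are correlated, and it aligns their gradients. In particular, after $c\cdot\mathrm{polylog}(k)$ iterations, the order $c/n$ obtained in [22] is optimal among all gradient codes up to logarithms.

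### 1.2 Related Work

Most results on approximate gradient codes concern one iteration. Charles, Papailiopoulos and Ellenberg [4] and Wang, Liu and Shroff [23] study the distance between the decoded weights and the all-ones vector, which shuffling does not change. Song and Choi [20] optimize a one-iteration error bound for heterogeneous workers. Chen, Valiant and Valiant [5] study one-shot mean estimation for worst-case data under a known sampling law. As they do, we describe the data by its Gram matrix.

Bitar, Wootters and El Rouayheb [2] and Glasgow and Wootters [7] prove convergence rates for other codes. The latter shuffle the data, but assume that each $f_i$ is convex and smooth. Following [22], we assume smoothness only of the average. Ramamoorthy, Meng and Girimaji [17] broadcast the workers' progress before encoding, and our roll call is a special case of their protocol. We know of no earlier upper or lower bound for gradient coding that captures how a random placement degrades with use.

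Several ideas come from other areas. Reused randomness degrades under adaptive queries in data analysis [6, 8] and in linear sketching [9], and Blanc [3] showed that subsampling protects a reused sample. Objectives that store information in the iterate were used to prove generalization lower bounds for gradient descent in [1, 14]. In our problem the data is fixed, the hidden object is the placement, and the method does not control the erasures that reveal it. Our learner uses multiplicative updates with projections, following Herbster and Warmuth [10].

## 2 Problem Setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ with a master and $k$ workers. Fix an integer $\ell\ge1$ and constants $\delta\in(0,1)$ and $A\ge1$. We assume that $m=k/\ell$ and $c=n/m$ are integers, that $k\le n\le k^A$, and that $k$ is sufficiently large. Hidden constants depend only on $\ell,\delta,A$, and on $\varepsilon$ where it appears.

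Before training, $f_i$ is placed on a set $N_i$ of at most $\ell$ workers. Let $Z_{t,u}$ indicate that worker $u$ finishes in iteration $t$. These are i.i.d. Bernoulli$(\delta)$ variables, independent of the method's own randomness. A deadline produces this law in the shifted exponential delay model [13], whereas [22] waits for exactly $\delta k$ workers. Index $i$ is *erased* if no worker in $N_i$ finishes. Put
$$p=(1-\delta)^\ell,\qquad h=\frac{1-p}{2}.$$
Every index is erased with probability at least $p$.

**Definition.** A *scheme* draws a placement $(N_i)$ once and then runs
$$x_t=x_{t-1}-\frac1\beta\hat g_t,\qquad \hat g_t=\frac1n\sum_{i=1}^n\alpha_{t,i}\nabla f_i(x_{t-1}).\tag{1}$$
The weights $\alpha_t$ may depend on the scheme's randomness and on $Z_1,\dots,Z_t$, but not on the gradients. They vanish on erased indices and take values in a finite set $\mathcal W$ of any size.

A scheme is a *gradient code* if $\alpha_t=G_t\lambda_t$. Here the $n\times k$ matrix $G_t$ is chosen before $Z_t$ is known, its row $i$ is supported on $N_i$, and $\lambda_t$ vanishes on the stragglers.

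Any scheme can be run with shared randomness, a roll call, and one vector per worker. A gradient code needs no roll call.

Write $\bar\alpha_t=\frac1n\sum_i\alpha_{t,i}$. A scheme could suppress noise by shrinking its steps or by stopping. To keep to the constant-step setting of [22], our lower bounds assume that the scheme is *steady*:
$$\mathbb P[\bar\alpha_t<h]\le p/4\quad\text{for all }t.$$

**Definition.** An objective is *admissible* if $f$ is $\beta$-smooth and, for all $i$ and $x$,
$$\tfrac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*),\qquad \|\nabla f_i(x)-\nabla f(x)\|\le\sigma,$$
where $0<\mu\le\beta$ and $f^*=\min f$.

The gradient bound in [22] implies the second condition with $2\sigma$. We use the centered form because a global gradient bound conflicts with the PL condition [12].

**Definition.** Let $\Delta_t=\mathbb E[f(x_t)-f^*]$. A scheme has *floor $\Phi$ over $T$ iterations* if, for every fixed admissible objective, every $x_0$ and every $t\le T$,
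$$\Delta_t\le\Big(1-\frac{h\mu}{\beta}\Big)^t\Delta_0+\Phi\,\frac{\sigma^2}{\mu}.$$

Now split the workers into $m$ groups of size $\ell$. Let $Y_{t,b}$ indicate that some worker in group $b$ finishes. These variables are i.i.d. Bernoulli$(1-p)$. ErasureHead gives $c$ functions to each group and uses $\alpha_{t,i}=Y_{t,\pi(i)}$, where $\pi(i)$ is the group holding $f_i$.

Our two algorithms draw the $\pi(i)$ independently and uniformly. With high probability, every load is then at most $c+O(\sqrt{c\log k}+\log k)$. Both algorithms have a sampling rate $\theta\in(0,1]$.

> **Algorithm 1: Mini-batch ErasureHead.** In iteration $t$:
> 1. Draw independent Bernoulli$(\theta)$ bits $\xi_{t,i}$ from a shared seed.
> 2. Each worker sends the sum of its gradients that have $\xi_{t,i}=1$.
> 3. The master uses one reply from each responding group, with $\alpha_{t,i}=\xi_{t,i}Y_{t,\pi(i)}/\theta$.

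> **Algorithm 2: Sampling with a roll call.** For each $i$, keep a distribution $\nu_i$ on the groups, initially uniform. In iteration $t$:
> 1. The workers compute their gradients, and the master announces $Y_t$.
> 2. Put $a_i=\langle\nu_i,Y_t\rangle$ and $\rho_i=\theta/\max\{a_i,\theta\}$.
> 3. Select each $i$ independently with probability $\rho_iY_{t,\pi(i)}$. Set $\alpha_{t,i}=1/\theta$ if $i$ is selected, and $\alpha_{t,i}=0$ otherwise.
> 4. Multiply $\nu_i(b)$ by $Y_{t,b}$ if $i$ was selected, and by $1-\rho_iY_{t,b}$ otherwise. Normalize $\nu_i$.

## 3 Convergence Analysis

We first reduce convergence to a second-moment bound, as in [11]. We then bound that moment by tracking what the past weights reveal about the placement. In this section, gradients are evaluated at $x_{t-1}$, and $d_i=\nabla f_i-\nabla f$. Thus $\sum_id_i=0$ and $\frac1n\sum_i\|\nabla f_i\|^2\le\|\nabla f\|^2+\sigma^2$.

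**Lemma 1.** *Suppose that, for every admissible objective, every $x_0$ and every $t\le T$,*
$$\mathbb E\|\hat g_t-\nabla f\|^2\le(1-h)\,\mathbb E\|\nabla f\|^2+V\sigma^2.$$
*Then the scheme has floor $V/(2h)$ over $T$ iterations.*

*Proof.* Smoothness gives
$$f(x_t)\le f(x_{t-1})-\frac{\|\nabla f\|^2}{2\beta}+\frac{\|\hat g_t-\nabla f\|^2}{2\beta}.$$
By the hypothesis and the PL condition, $\Delta_t\le(1-h\mu/\beta)\Delta_{t-1}+V\sigma^2/(2\beta)$. Summing the geometric series finishes the proof. ∎

**Lemma 2.** *Let $\theta n\ge2/h$, and let $\mathcal F$ be a $\sigma$-field that determines $x_{t-1}$. Suppose that, given $\mathcal F$ and $Z_t$, the weights $\alpha_{t,i}\in\{0,1/\theta\}$ are independent with means $\omega_i\in[0,1]$. Suppose also that $\mathbb E[\omega_i\mid\mathcal F]\ge1-p$. Then*
$$\mathbb E\|\hat g_t-\nabla f\|^2\le(1-h)\,\mathbb E\|\nabla f\|^2+\frac{\sigma^2}{\theta n}+O(1)\,\mathbb E\Big\|\frac1n\sum_i\omega_id_i\Big\|^2.$$

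*Proof.* Given $\mathcal F$ and $Z_t$, the variance of $\hat g_t$ is at most $(\|\nabla f\|^2+\sigma^2)/(\theta n)$. Its bias is
$$-(1-\bar\omega)\nabla f+\frac1n\sum_i\omega_id_i,\qquad\text{where }\bar\omega=\frac1n\sum_i\omega_i.$$
We have $\mathbb E[(1-\bar\omega)^2\mid\mathcal F]\le\mathbb E[1-\bar\omega\mid\mathcal F]\le p$. Apply $\|u+v\|^2\le(1+z)\|u\|^2+(1+1/z)\|v\|^2$ to the bias, with $z=h/(2p)$. The total coefficient of $\mathbb E\|\nabla f\|^2$ is at most $p+h/2+h/2=1-h$. ∎

For ErasureHead, take $\theta=1$ and include the placement in $\mathcal F$. The last expectation is at most $\sigma^2/m$, which recovers the floor $O(c/n)$ for every $T$.

We need two standard facts. First, for any constants $b,K>0$ and all sufficiently small constants $\eta>0$, the Chernoff bound gives
$$\theta T\le\eta\ln m\quad\Longrightarrow\quad\mathbb P[\mathrm{Bin}(T,\theta)>b\ln m]\le(e\eta/b)^{b\ln m}\le m^{-K}.\tag{2}$$
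The second is Rudelson's inequality [19], in the dimension-free form obtained by integrating the tail bound of [16, Lemma 1]. If $X_1,\dots,X_N$ are i.i.d. vectors with $\|X_j\|^2\le L$, then
$$\mathbb E\Big\|\sum_jX_jX_j^\top\Big\|\le C\Big(N\big\|\mathbb EX_1X_1^\top\big\|+L\ln(2N)\Big)\tag{3}$$
for a universal constant $C$. Matrix norms are operator norms.

### 3.1 Mini-batch ErasureHead

Fix $t\le T$, and let $\mathcal F$ be generated by $(Y_s,\xi_s,\alpha_s)_{s<t}$. Put $\tau_i=\{s<t:\xi_{s,i}=1\}$. Given the past $Y_s$ and $\xi_s$, the past weights of index $i$ depend only on $\pi(i)$. Hence the $\pi(i)$ remain independent given $\mathcal F$. The conditional law $\nu_i$ of $\pi(i)$ is uniform on the groups $b$ with $Y_{s,b}=Y_{s,\pi(i)}$ for all $s\in\tau_i$. Write $\tilde\nu_i=\nu_i-\mathbf 1/m$.

**Lemma 3.** *For every $\varepsilon>0$ there is a constant $\eta>0$ such that $\theta T\le\eta\ln m$ implies*
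$$\mathbb E\Big\|\sum_i\tilde\nu_i\tilde\nu_i^\top\Big\|=O\big(1+c\theta+c\,m^{\varepsilon-1}\big).$$

*Proof.* Let $p_*=\min\{p,1-p\}$ and $Y=(Y_s)_{s<t}$. For a set of times $\tau$ and a pattern $y\in\{0,1\}^\tau$, let $\Sigma_y$ be the set of groups that show this pattern. Let $P(y)$ be the probability that a given group shows it. Call $\tau$ *regular* if
$$p_*^{|\tau|}\ge m^{-1/2}\qquad\text{and}\qquad|\Sigma_y|\ge\tfrac12mP(y)\ \text{ for all }y.$$

For fixed $\tau$ satisfying the first condition, there are at most $\sqrt m$ patterns, and each has $mP(y)\ge\sqrt m$. The second condition then fails with probability at most $\sqrt m\,e^{-\sqrt m/8}$. Since $\tau_i$ is independent of $Y$, (2) shows that $\tau_i$ is irregular with probability at most $1/n$. As $\|\tilde\nu_i\|\le1$, the irregular indices contribute at most 1 to the expectation.

Let $X_i=\tilde\nu_i$ if $\tau_i$ is regular, and $X_i=0$ otherwise. Given $Y$, these vectors are i.i.d. and orthogonal to $\mathbf 1$, and $\|X_i\|^2\le2/\sqrt m$. For $S\subseteq[t-1]$, define
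$$\chi_S(b)=\prod_{s\in S}\frac{Y_{s,b}-(1-p)}{\sqrt{p(1-p)}}.$$
Take a unit vector $v\perp\mathbf 1$, and write $v(\Sigma)=\sum_{b\in\Sigma}v_b$. For regular $\tau$,
$$\mathbb E\big[\langle X_i,v\rangle^2\mid Y,\tau_i=\tau\big]=\sum_y\frac{v(\Sigma_y)^2}{m|\Sigma_y|}\le\frac2{m^2}\sum_y\frac{v(\Sigma_y)^2}{P(y)}=\frac2{m^2}\sum_{S\subseteq\tau}\langle v,\chi_S\rangle^2.$$
The last step is Parseval's identity for the function $y\mapsto v(\Sigma_y)/P(y)$.

The term $S=\emptyset$ vanishes, and $\mathbb P[S\subseteq\tau_i]=\theta^{|S|}$. Define the vectors $\psi_b=(\theta^{|S|/2}\chi_S(b))_{S\ne\emptyset}$. Averaging over $\tau_i$ gives
$$\mathbb E\big[\langle X_i,v\rangle^2\mid Y\big]\le\frac2{m^2}\Big\|\sum_bv_b\psi_b\Big\|^2\le\frac2{m^2}\Big\|\sum_b\psi_b\psi_b^\top\Big\|.$$
The $\psi_b$ are i.i.d., and $\mathbb E\psi_b\psi_b^\top=\mathrm{diag}(\theta^{|S|})\preceq\theta I$. For small $\eta$, we also have $\|\psi_b\|^2\le(1+\theta/p_*)^T\le m^{\varepsilon/2}$. By (3), $\mathbb E\|\sum_b\psi_b\psi_b^\top\|=O(m\theta+m^\varepsilon)$.

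Finally, apply (3) to the $X_i$ conditionally on $Y$, and then average over $Y$:
$$\mathbb E\Big\|\sum_iX_iX_i^\top\Big\|=O\Big(\frac n{m^2}(m\theta+m^\varepsilon)+\frac{\ln n}{\sqrt m}\Big).$$
Since $n=cm$, this proves the lemma. ∎

**Theorem 1.** *Let $\varepsilon>0$ and $T\le c\ln k$. With $\theta=\min\{c^{-1/2},\eta\ln m/T\}$, Algorithm 1 is a steady gradient code whose floor over $T$ iterations is*
$$O\Big(\frac{\sqrt c+T/\log k}{n}+k^{\varepsilon-2}\Big).$$
*The last term can be dropped if $c\le k^{2-2\varepsilon}$.*

*Proof.* We have $\theta n=\Omega(m)$. The average $\bar\alpha_t$ has mean $2h$ and variance at most $1/(\theta n)+1/m$, so the scheme is steady.

Lemma 2 applies with $\omega_i=\langle\nu_i,Y_t\rangle$. Since $\sum_id_i=0$ and $\tilde\nu_i\perp\mathbf 1$,
$$\sum_i\omega_id_i=\sum_b\big(Y_{t,b}-(1-p)\big)\sum_i\tilde\nu_i(b)\,d_i.$$
Given $\mathcal F$, the second moment of this vector is
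$$p(1-p)\sum_b\Big\|\sum_i\tilde\nu_i(b)d_i\Big\|^2\le n\sigma^2\Big\|\sum_i\tilde\nu_i\tilde\nu_i^\top\Big\|.$$
Lemmas 1–3 give the floor $O\big((1/\theta+c\theta+cm^{\varepsilon-1})/n\big)$, and we substitute $\theta$. If $c\le k^{2-2\varepsilon}$, then $cm^{\varepsilon-1}=O(\sqrt c)$. ∎

### 3.2 Sampling with a Roll Call

The term $\sqrt c$ appears because an index's conditional chance of being used varies with $Y_t$. Algorithm 2 corrects for this variation exactly.

Let $\mathcal F$ now be generated by $(Y_s,\alpha_s)_{s<t}$. Given the straggler sequence, different indices evolve independently, and step 4 is Bayes' rule. So given $\mathcal F$, the $\pi(i)$ are independent with laws $\nu_i$. Given also $Z_t$, the indices are selected independently, with probabilities $a_i\rho_i=\min\{a_i,\theta\}$.

**Lemma 4.** *There is a constant $\eta>0$ with the following property. If $\theta\le h$, $\theta T\le\eta\ln m$ and $T\le c\ln k$, then with probability at least $1-1/n$ we have $a_i\ge h$ for all $i$ in all $T$ iterations.*

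*Proof.* Fix $i$. In an iteration with $a_i\ge h$, a selection multiplies each mass of $\nu_i$ by at most $1/h$. A non-selection multiplies it by at most $1/(1-\theta)\le e^{2\theta}$.

The number of selections is stochastically dominated by $\mathrm{Bin}(T,\theta)$. By (2), it is at most $\ln m/(4\ln(1/h))$, except with probability $1/(2n^2)$. Take $\eta\le1/8$. On this event, $\max_b\nu_i(b)\le m^{-1/2}$ at the start of each iteration, up to and including the first one with $a_i<h$.

For any such distribution, $\langle\nu_i,Y_t\rangle$ has mean $2h$. By Hoeffding's inequality, it falls below $h$ with conditional probability at most $e^{-2h^2\sqrt m}$. Index $i$ therefore fails with probability at most $1/(2n^2)+Te^{-2h^2\sqrt m}\le1/n^2$. A union bound over $i$ completes the proof. ∎

**Theorem 2.** *Let $T\le c\ln k$ and $\theta=\min\{h,\eta\ln m/T\}$. In Algorithm 2, the array $(\theta\alpha_{t,i})_{t\le T,\,i\le n}$ is within total variation distance $1/n$ of an i.i.d. Bernoulli$(\theta)$ array. The algorithm is steady, and its floor over $T$ iterations is*
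$$O\Big(\frac{1+T/\log k}{n}\Big).$$

*Proof.* Until some $a_i$ falls below $\theta$, the selections are conditionally independent with probability exactly $\theta$. We can couple them with an i.i.d. array up to that time, so Lemma 4 gives the first claim. Steadiness follows because $\theta n=\Omega(m)$.

Lemma 2 applies with $\omega_i=\min\{1,a_i/\theta\}$, since $\omega_i\ge a_i$ and $\mathbb E[a_i\mid\mathcal F]=1-p$. On the event of Lemma 4, every $\omega_i$ equals 1, so $\sum_i\omega_id_i=0$. Hence $\mathbb E\|\frac1n\sum_i\omega_id_i\|^2\le\sigma^2/n$, and Lemma 1 gives the floor. ∎

For very long runs, a deterministic placement does better. The following construction uses only the orthogonality of products of independent centered variables.

**Lemma 5.** *There is a steady scheme with load $c$ whose floor is $O(1/n+k^{-\ell})$ for every $T$.*

*Proof.* Identify the workers with $[\ell]\times\mathbb Z_m$, and identify $z\in\mathbb Z_m^\ell$ with the set $\{(j,z_j):j\in[\ell]\}$. Each coset of the diagonal subgroup of $\mathbb Z_m^\ell$ partitions the workers. Assign the functions to the members of $c$ cosets, cycling through all cosets in turn. Every load is $c$, and each set is used at most $\lceil n/m^\ell\rceil$ times.

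Put $\alpha_{t,i}=1-\prod_{u\in N_i}(1-Z_{t,u}/\delta)$, which vanishes when $i$ is erased. The products have mean zero, and those of distinct sets are orthogonal. By Cauchy–Schwarz within each set,
$$\mathbb E\|\hat g_t-\nabla f\|^2\le\Big(\frac{1-\delta}\delta\Big)^\ell\frac{\lceil n/m^\ell\rceil}n\big(\mathbb E\|\nabla f\|^2+\sigma^2\big).$$
The coefficient is $O(1/n+k^{-\ell})$, so Lemma 1 applies. The same calculation gives $\mathbb E(\bar\alpha_t-1)^2=o(1)$, which implies steadiness. ∎

## 4 Lower Bound Analysis

We first show that a fixed objective can act as an adversary who sees the past weights. We then give that adversary a learning rule, and finally we identify what it can learn.

Write $\tilde\alpha_t=\alpha_t-\bar\alpha_t\mathbf 1$ and $\tilde\alpha_t(U)=\sum_{i\in U}\tilde\alpha_{t,i}$. The *record* $R_t$ is the list $\tilde\alpha_1,\dots,\tilde\alpha_t$ with the zero vectors deleted. A *rule* assigns to each record $R$ a positive definite $n\times n$ matrix $\Gamma(R)$ whose diagonal entries are at most 1.

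**Lemma 6.** *Fix a rule, a horizon $T$ and a finite set $\mathcal W$. There are $\mu\in[1/2,1]$ and $C^\infty$ functions $f_i$ on $\mathbb R^{nT}$, with $f=\frac\mu2\|x\|^2$ and $\|\nabla f_i-\nabla f\|\le4$ everywhere, such that the following holds. For every sequence of weights in $\mathcal W$, the iteration (1) with $\beta=1$ and $x_0=0$ satisfies*
$$n^2\|x_t\|^2\ge\tilde\alpha_t^\top\Gamma(R_{t-1})\tilde\alpha_t\qquad(t\le T).$$

*Proof.* Divide $\mathbb R^{nT}$ into $T$ orthogonal slots of dimension $n$. For a record $R$ of length $j<T$, choose vectors $v_1(R),\dots,v_n(R)$ in slot $j+1$ with Gram matrix $\Gamma(R)$. They are linearly independent. Let $d_i(R)=v_i(R)-\frac1n\sum_{i'}v_{i'}(R)$, so that $\|d_i(R)\|\le2$.

We want to arrange that $\nabla f_i(x_{t-1})=\mu x_{t-1}+d_i(R_{t-1})$. The iterates would then be
$$x_t=(1-\mu\bar\alpha_t)x_{t-1}-\frac1n\sum_i\tilde\alpha_{t,i}v_i(R_{t-1}).\tag{4}$$
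By induction, $x_{t-1}$ lies in the first $|R_{t-1}|$ slots. The two terms in (4) are therefore orthogonal, which gives the stated inequality.

It remains to construct the functions. Each point defined by (4) is a polynomial in $\mu$. Its value at $\mu=0$ determines the record: by linear independence we can read one entry from each slot in turn, stopping at the first zero slot. So different records give different polynomials. There are finitely many weight sequences of length at most $T$, and hence we can choose $\mu\in[1/2,1]$ for which different records give different points.

Let $\mathcal X$ be the finite set of points that (4) reaches before time $T$. Each $y\in\mathcal X$ now has a unique record $R(y)$. Choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes on $[1,\infty)$, and satisfies $|r\varphi'(r)|\le1$. Take $r_0>0$ smaller than half of every distance between distinct points of $\mathcal X$, and set
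$$f_i(x)=\frac\mu2\|x\|^2+\sum_{y\in\mathcal X}\varphi\Big(\frac{\|x-y\|}{r_0}\Big)\big\langle d_i(R(y)),\,x-y\big\rangle.$$
The added terms sum to zero over $i$. They have disjoint supports, and their gradients have norm at most $2\|d_i(R(y))\|\le4$. At each $y\in\mathcal X$, the gradient of $f_i$ is $\mu y+d_i(R(y))$, as required. ∎

This objective is admissible with $\beta=1$ and $\sigma=4$, and $\Delta_0=0$. Any floor over $T$ iterations must therefore satisfy
$$\Phi\ge\frac{\mu\Delta_t}{\sigma^2}\ge\frac{\mathbb E\|x_t\|^2}{128}\qquad(t\le T).\tag{5}$$

**Proposition 1.** *Suppose that ErasureHead is run after permuting the data according to any distribution. Its floor over $T\ge2$ iterations is $\Omega(c/n)$.*

*Proof.* Use $\Gamma=I$ for the empty record. Otherwise use $\Gamma=\frac12I+\frac12\mathbf 1_U\mathbf 1_U^\top$, where $U$ is the set of negative coordinates of the first vector in the record.

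Suppose that $J$ groups are erased in iteration 1, with $0<J<m$. Then $U$ consists of their functions, and for $t\ge2$,
$$\tilde\alpha_t(U)=c\sum_b(1-Y_{1,b}-J/m)\,Y_{t,b}.$$
Given the first iteration, this has second moment $c^2p(1-p)J(1-J/m)$, an expression that vanishes for $J\in\{0,m\}$. Moreover, $\mathbb E[J(1-J/m)]=(m-1)p(1-p)$. Lemma 6 gives $\mathbb E\|x_t\|^2=\Omega(1/m)$, and (5) completes the proof. ∎

### 4.1 Learning the Placement

A *packing* is a family of numbers $w_U\ge0$, indexed by the nonempty sets $U\subseteq[n]$, with $\sum_{U\ni i}w_U\le1$ for every $i$. For a threshold $B>0$, define
$$\Psi_t(w)=\sum_Uw_U\min\{B^2,\tilde\alpha_t(U)^2\}.$$
The next lemma gives one objective that competes with the best packing chosen in hindsight.

**Lemma 7.** *For every $B$, $T$ and $\mathcal W$, there is an objective as in Lemma 6 with the following properties. For every weight sequence, $2n^2\|x_t\|^2\ge\|\tilde\alpha_t\|^2$. For every weight sequence and every packing $w^*$,*
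$$\frac{2n^2}T\sum_{t=1}^T\|x_t\|^2\ge\frac1T\sum_{t=1}^T\Big(\|\tilde\alpha_t\|^2+\frac12\Psi_t(w^*)\Big)-\frac{2B^2n\ln(2n)}T.\tag{6}$$

*Proof.* Let $\mathrm{KL}(u\|w)=\sum_U\big(u_U\ln(u_U/w_U)-u_U+w_U\big)$, which is nonnegative. Start from $w^1_U=(2n)^{-|U|}$. Its total mass is at most $e^{1/2}-1<1$, so it is a packing. Since $w_U^*\le1$ and $\sum_Uw_U^*|U|\le n$,
$$\mathrm{KL}(w^*\|w^1)\le n\ln(2n)+1\le2n\ln(2n).$$

After iteration $t$, put $r_t(U)=\min\{1,\tilde\alpha_t(U)^2/B^2\}$ and $w'_U=w_U^t(1+r_t(U))$. Let $w^{t+1}$ minimize $\mathrm{KL}(\cdot\|w')$ over the convex set of packings. The Pythagorean inequality for Bregman projections [10] states that $\mathrm{KL}(w^*\|w^{t+1})\le\mathrm{KL}(w^*\|w')$. Since $\ln(1+r)\ge r/2$ on $[0,1]$,
$$\mathrm{KL}(w^*\|w^{t+1})\le\mathrm{KL}(w^*\|w^t)+\langle w^t,r_t\rangle-\tfrac12\langle w^*,r_t\rangle.$$
Summing over $t$ and multiplying by $B^2$ gives
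$$\sum_t\Psi_t(w^t)\ge\frac12\sum_t\Psi_t(w^*)-2B^2n\ln(2n).$$

If $\tilde\alpha_t=0$, the packing does not change, so $w^t$ depends only on $R_{t-1}$. Thus
$$\Gamma(R_{t-1})=\frac12I+\frac12\sum_Uw_U^t\mathbf 1_U\mathbf 1_U^\top$$
is a rule. It satisfies $2\tilde\alpha_t^\top\Gamma(R_{t-1})\tilde\alpha_t\ge\|\tilde\alpha_t\|^2+\Psi_t(w^t)$. Both claims now follow from Lemma 6. ∎

Inequality (6) holds for every outcome. We may therefore let $w^*$ depend on the random placement, although the objective does not.

**Theorem 3.** *Suppose that a steady scheme always uses at most $M$ distinct sets $N_i$. Its floor over $T$ iterations is*
$$\Omega\Big(\frac1n+\min\Big\{\frac T{n\log k},\frac1M\Big\}\Big).$$

*Proof.* For each index $i$, with probability at least $3p/4$, it is erased and $\bar\alpha_t\ge h$. In that case $\tilde\alpha_{t,i}\le-h$. Thus $\mathbb E\|\tilde\alpha_t\|^2\ge\frac34ph^2n$, and the first claim of Lemma 7 gives the bound $\Omega(1/n)$.

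Now set
$$s=\Big\lfloor\min\Big\{\frac n{2M},\frac{pT}{16\ln(2n)}\Big\}\Big\rfloor.$$
If $s=0$, we are done. Otherwise, group the indices by $N_i$ and cut each class into sets of size $s$. At most $Ms\le n/2$ indices are left over. Choose $\lceil n/(2s)\rceil$ of these disjoint sets, let $w^*$ give each of them weight 1, and take $B=hs$.

The indices in a chosen set are erased together. So each chosen set contributes $B^2$ to $\Psi_t(w^*)$ with probability at least $3p/4$. The expectation of the right side of (6) is at least
$$\frac{3p}{16}\cdot\frac{B^2n}s-\frac p8\cdot\frac{B^2n}s=\frac{ph^2}{16}\,sn.$$
By (5), the floor is $\Omega(s/n)$. Since $\ln(2n)=O(\log k)$, the theorem follows. ∎

### 4.2 General Gradient Codes

A gradient code may use many different sets $N_i$, in which case Theorem 3 says little. We now use the fact that, once $G_t$ is fixed, the master has only $k$ degrees of freedom.

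**Theorem 4.** *Every steady gradient code has floor*
$$\Omega\Big(\frac{\min\{c,T\}}{n\log^{\ell+3}k}\Big)$$
*over $T$ iterations.*

*Proof.* For each nonempty $S\subseteq[k]$ with $|S|\le\ell$, let $U_S=\{i:S\subseteq N_i\}$. Halve each nonempty $U_S$ repeatedly, down to singletons, to obtain a binary tree of sets. Each index lies in at most $D=2^\ell(1+\lceil\log_2n\rceil)$ nodes in total. Give every node weight $1/D$, adding the weights of repeated sets. This defines a packing $w^*$ that depends only on the placement.

Fix $B\le c$ and an iteration, and drop the subscript $t$. Put
$$H=D\,\Psi(w^*)+2^\ell\|\tilde\alpha\|^2,\qquad e_S=\tilde\alpha(U_S).$$
We bound $\mathbb EH$ from below in three steps.

*Step 1: $H$ controls the vector $e$.* Call a node $U$ *heavy* if $|\tilde\alpha(U)|\ge B$. Write $e=e'+e''$, where $e''$ contains the entries whose root $U_S$ is heavy. Then $\|e'\|_2^2\le H$.

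Starting from a heavy root, keep splitting heavy nodes that are not singletons. If $j$ nodes are split, the resulting partition consists of heavy singletons and at most $2j$ non-heavy nodes. Hence
$$|e_S|\le2jB+\frac1B\sum_{i\in U_S}\tilde\alpha_i^2.$$
Each split node contributes $B^2$ to $D\Psi(w^*)$, and each index lies in at most $2^\ell$ roots. Summing over the heavy roots gives $\|e''\|_1\le2H/B$.

*Step 2: $e$ correlates with the stragglers.* Let $\zeta_S=\prod_{u\in S}\frac{\delta-Z_u}{1-\delta}$. The sum of $\zeta_S$ over all subsets of $N_i$, including the empty set, is $\prod_{u\in N_i}\frac{1-Z_u}{1-\delta}$. This vanishes unless $i$ is erased, and then $\tilde\alpha_i=-\bar\alpha$. The empty set contributes nothing overall because $\sum_i\tilde\alpha_i=0$. Therefore
$$\langle e,\zeta\rangle=-\bar\alpha\sum_{i\text{ erased}}(1-\delta)^{-|N_i|}.$$
The expected number of erased indices is at least $pn$, so at least $pn/2$ are erased with probability at least $p/2$. By steadiness, $|\langle e,\zeta\rangle|\ge hpn/2$ with probability at least $p/4$.

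*Step 3: $e$ lies in a small subspace.* Condition on the placement and on $G$. The vector $e$ is a linear function of $\lambda$, so it lies in a subspace of dimension at most $k$ that does not depend on $Z$. Let $\Pi$ be the orthogonal projection onto this subspace.

The $\zeta_S$ are orthogonal and have second moments $O(1)$. Thus $\mathbb E\|\Pi\zeta\|_2^2=O(k)$. Also, each coordinate of $\Pi\zeta$ is a polynomial $F$ of degree at most $\ell$ in $Z$, with $\|F\|_{L^2}=O(1)$. Hypercontractivity [15, Chapter 10] gives $\|F\|_{L^q}\le(C_\delta q)^{\ell/2}\|F\|_{L^2}$ for such polynomials and all $q\ge2$. There are at most $k^\ell$ coordinates, so taking $q=\ln k$ gives $\mathbb E\|\Pi\zeta\|_\infty=O(\log^{\ell/2}k)$.

By Markov's inequality, both norms are within constant factors of these bounds, except with probability $p/8$. Combining the three steps, with probability at least $p/8$,
$$\frac{hpn}2\le|\langle e,\Pi\zeta\rangle|\le\|e'\|_2\|\Pi\zeta\|_2+\|e''\|_1\|\Pi\zeta\|_\infty=O\Big(\sqrt{Hk}+\frac HB\log^{\ell/2}k\Big).$$
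Since $n^2/k=nc/\ell$ and $B\le c$, it follows that $\mathbb EH=\Omega(nB/\log^{\ell/2}k)$.

Finally, $\|\tilde\alpha\|^2+\frac12\Psi(w^*)\ge H/(2D)$. The expectation of the right side of (6) is therefore at least
$$\Omega\Big(\frac{nB}{\log^{\ell/2+1}k}\Big)-\frac{2B^2n\ln(2n)}T.$$
Take $B=\min\{c,\ \eta T/\log^{\ell/2+2}k\}$ for a small constant $\eta$. The second term is then at most half of the first, and (5) gives the theorem. ∎

We can now state the optimal floors.

**Theorem 5.** *For every $T\ge1$, the smallest floor of a steady scheme over $T$ iterations is*
$$\Theta\Big(\frac1n+\min\Big\{\frac T{n\log k},\frac1{k^\ell}\Big\}\Big).$$
*If every $N_i$ must be one of ErasureHead's $m$ groups, it is*
$$\Theta\Big(\frac{\min\{c,\ 1+T/\log k\}}n\Big).$$
*If $c\le k^{2-\varepsilon}$ and $T\ge\sqrt c\,\ln k$, the second order is attained without a roll call.*

*Proof.* The lower bounds are Theorem 3 with $M=(k+1)^\ell$ and $M=m$. For the first upper bound, use the better of Theorem 2 and Lemma 5 when $T\le c\ln k$, and use Lemma 5 otherwise. For the second, use Theorem 2 when $T\le c\ln k$, and ErasureHead otherwise. In the last regime, Theorem 1 with $\varepsilon/2$ can replace Theorem 2. ∎

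**Remark.** Suppose that $\Delta_0\le n\sigma^2/\mu$. After $T=\lceil2\beta\ln n/(h\mu)\rceil$ iterations, the better of Algorithm 2 and ErasureHead has error
$$O\Big(\min\Big\{c,\frac\beta\mu\Big\}\frac{\sigma^2}{\mu n}\Big).$$
So for a run that stops once it has converged, the load $c$ in the bound of [22] can be replaced by the condition number.

## 5 Conclusion

A random placement protects training from block erasures for a limited time. Each use of a gradient reveals something about where it is stored, and about $\log k$ uses can be hidden. Spreading those uses over the run gives the optimal floor $T/(n\log k)$ for ErasureHead's groups when $\log k\le T\le c\log k$. After that, the original floor $c/n$ is optimal for these groups.

Some questions remain. For gradient codes without a roll call, our bounds leave a polynomial gap when $T$ is much smaller than $\sqrt c$, and in part of the range $c>k^2$. We have not determined the dependence on $\ell$ and $\delta$. Our hard objectives are well conditioned, so they do not show that the factor $1/\mu$ is needed when $\mu\ll\beta$. Their individual functions have very large curvature, which the analysis in [22] permits but a smoothness bound on each $f_i$ would exclude. Finally, the lower bounds do not cover methods that reuse old gradients or choose their weights from the gradient values.
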